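\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Price of Strong Security in Escrow Contracts\\ with Many Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer agrees to pay $x$ if a delivery meets all of $m$ clauses. Both parties are risk neutral and know which clauses were met, but the arbiter can inspect only $k$ of them. We ask how much money an escrow contract must hold to be strongly secure in the sense of Schwartzbach: at every node of the game, the honest move beats every other move by $\varepsilon\le x$. We consider contracts with public sequential moves, consisting of an opening move and at most $r$ replies. If the contract tosses no coins and invokes an error-free arbiter once at the end, the answer is $\varepsilon(m/k)^{1/r}\pm O(x)$. If it must also return all funds to the parties, the leading term grows by the factor $(r!/E_r)^{1/r}$, where $E_r$ counts alternating permutations. This factor tends to $\pi/2$. For a noisy arbiter we determine both leading terms within a factor of two. Coin tosses allow the exponent to be halved when $k\ge2$, but even with them, holding only $O(\varepsilon)$ funds requires $\Omega(\log(m/k))$ replies.
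\end{abstract}

\section{Introduction}

Schwartzbach \cite{Sch20} showed how two strangers can trade a physical good through a smart contract. The buyer may dispute the delivery by placing a wager, the seller may counter with another, and an arbiter decides who wins. If the arbiter is right more often than not, suitable wagers give \emph{strong security}: each position has one honest move, and any other move costs the mover at least $\varepsilon$. Spite or a side payment worth less than $\varepsilon$ then changes nothing that is written on the blockchain.

That dispute concerns a single bit. A roof repair, however, comes with a long specification, and a shipment may contain thousands of items. The parties know what was delivered, while the arbiter has time to check only a few details. The obvious remedy is to let one party describe the delivery and the other point to an error. This is not strongly secure. If the description has several errors, the second party is indifferent between them, and an arbitrarily small bribe decides which one goes on record. We can break the tie by paying $\varepsilon$ more for each earlier error, but then the wager grows linearly with the number of clauses. We can instead go through the clauses one at a time, but then the number of transactions does. This leads to our question: \emph{how many clauses can be secured by a given wager, a given number of moves, and a given amount of arbitration?}

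\subsection{Our results}

Suppose there are $m$ clauses, and that the arbiter inspects at most $k$ of them and errs with probability $\gamma<\frac12$. Put $n=m/k$ and $\beta=1-2\gamma$, and measure money in units of $\varepsilon$. The \emph{pot} $R$ is the price $x\ge1$ plus both wagers. A contract has an opening move and at most $r$ replies, all public and sequential. The contract of \cite{Sch20} has $r=1$.

Suppose the price is due exactly when all clauses are met. Among contracts that toss no coins and invoke the arbiter at most once, at the end, we bound the least pot for strong security as follows (Theorems~\ref{thm:rebate}--\ref{thm:lbrebate}). If the contract may withhold funds and $r\ge2$, then
\[
(n/\beta)^{1/r}-\frac1\beta\;\le\;R\;\le\;x+(1+2\gamma)\big\lceil (n/\beta)^{1/r}\big\rceil+\frac3\beta .
\]
If it must pay out the whole pot, then for every $r\ge1$,
\[
\max\Big\{c_rn^{1/r}-2,\ \frac{n^{1/r}-1}{\beta}\Big\}\;\le\;R\;\le\;\frac{x+c_rn^{1/r}+4}{\beta}.
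\]
Here $c_r=(r!/E_r)^{1/r}$, and $E_r$ is the number of permutations with $\sigma_1>\sigma_2<\sigma_3>\cdots$. Thus $c_1=1$, $c_2=\sqrt2$, and $c_r\to\pi/2$, since $E_r/r!\sim2(2/\pi)^{r+1}$ \cite{Sta10}. For $\gamma=0$ each pair of bounds differs by at most $x+6$.

With a single reply, then, the linear wager is unavoidable. With $\log_2n$ replies a pot of $(x+8)/\beta$ is enough, whereas the winner-rebate contract of \cite{Sch20} uses $(x+2)/\beta$ for one clause. Our contracts end within four moves if either party is honest. They work for any payment rule with values in $[0,x]$, so they also let a batch of trades between two parties share one arbitration.

We then allow coin tosses and repeated use of the arbiter. For $k\ge2$, coins bring the exponent down to $1/(2r)$ (Theorem~\ref{thm:coins}). However, every such contract still has $rR=\Omega(\log n)$ (Theorem~\ref{thm:log}). If $r$ and $k$ are fixed and messages have polylogarithmic length, it has $R\ge m^{1/(8r+8)-o(1)}$ (Theorem~\ref{thm:short}). We do not determine the best exponent with coins.

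The lower bounds use the full strength of the definition, which asks for a unique best move even after a lie. If ties between truthful moves are allowed, one reply and a pot of $(x+2)/\beta$ suffice for every $m$. Our results therefore measure the gap between the strong and weak security notions of \cite{Sch20}.

\subsection{Related work}

Schwartzbach \cite{Sch21} studies deposits that make a given game strongly secure. He finds optimal payments by linear programming and shows that they must grow linearly with the margin. There the game and what can be observed about it are fixed, while we optimize over both. Landis and Schwartzbach \cite{LS23} analyze the one-item contract against parties who can commit to strategies.

Letting one party make a claim and the other challenge it is standard in implementation theory \cite{MR88}, refereed games \cite{FK97} and blockchain verification \cite{TR19}. Brown-Cohen et al.\ \cite{BI26} use it to bound the queries made by the judge of a debate. These works require the right outcome, and do not require a unique best move at every node. The same is true of the utility gap of Chen, McCauley and Singh \cite{CMS17}, who relate the inverse gap to the number of oracle queries a rational proof can simulate.

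Unique moves have been studied for win-or-lose games. Aida et al.\ \cite{ACRW04} show how to extend a game so that winning strategies become unique, and our rule that an objection can be displaced by an earlier one is in that spirit. Niedermeier and Rossmanith \cite{NR98} arithmetize unambiguous alternation, and Spakowski and Tripathi \cite{ST07} separate its levels relative to an oracle. Our main lower bounds apply the idea of such an arithmetization to real payoffs, one unit interval at a time, and then count polynomial degree as in \cite{NS94}. The stability measure in Section~\ref{sec:coins} is a real-valued form of fractional block sensitivity, which Li et al.\ \cite{LXCB26} use for lower bounds on debate. We know of no earlier tradeoff between wagers, moves and arbitration.

\section{The objection contract}\label{sec:contract}

A buyer $B$ and a seller $S$ are risk neutral. After delivery, both know the \emph{state} $\theta\in\{0,1\}^m$, where $\theta_i=1$ means that clause $i$ was met. A \emph{payment rule} $p:\{0,1\}^m\to[0,x]$ says what the buyer owes. The \emph{all-or-nothing rule} is $p(\theta)=x\,\theta_1\cdots\theta_m$. The buyer deposits $x+\lambda_B$ and the seller deposits $\lambda_S$, so the pot is $R=x+\lambda_B+\lambda_S$. The goods stay where they are whatever the contract decides, so their value plays no role below.

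A \emph{contract with $r$ replies} is a finite game tree of perfect information with at most $r+1$ moves on each path. A \emph{payout} is a pair of nonnegative amounts with sum at most $R$. Each leaf is either a fixed payout or a \emph{trial}. A trial asks a yes/no question that can be answered by adaptively inspecting at most $k\le m$ clauses, and specifies a payout for each verdict. The verdict is wrong with probability $\gamma$. The contract has \emph{full rebates} if every payout sums to $R$.

Our lower bounds apply to all such trees. Our constructions have the following form.

\begin{enumerate}
\item $B$ reports a state $\hat\theta$. The report is cut into $\lceil n\rceil$ \emph{entries} of at most $k$ clauses each. An entry is \emph{false} if it disagrees with $\theta$ somewhere, and \emph{true} otherwise. Let $I$ be the interval of all entries.
\item $S$ may \textsf{accept}, which returns the wagers and settles the price at $p(\hat\theta)$. Otherwise $S$ must \textsf{object} to an entry of $I$.
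\item Whenever a party may object, $I$ is divided into consecutive \emph{blocks}, and earlier blocks offer the objector better terms. After an objection to entry $i$, the interval $I$ shrinks to the entries that precede $i$ in its block.
\item The other party may then \textsf{forfeit}, which settles on the terms of that block; \textsf{counter}, which asks the arbiter whether entry $i$ is false; or \textsf{object} to an entry of the new $I$, which replaces the standing objection.
\item At the $r$th reply, blocks have at most one entry and an objection goes directly to the arbiter.
\end{enumerate}

Ties between blocks are thus broken with money, and ties within a block are broken by the opponent. Note that $B$ can object to her own report. In doing so she accuses $S$ of having skipped a false entry. We call an interval \emph{clean} if it has no false entry.

\section{Game-theoretic analysis}

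We use the node-by-node form of strong security that is verified in \cite{Sch20}.

\begin{definition}[Strong security]
A contract enforces $p$ with \emph{$\varepsilon$-strong security} if for each state $\theta$ there is a pure strategy profile, called honest, with two properties.
\begin{itemize}
\item At every node, given honest play afterwards, the honest move gives the mover an expected payout at least $\varepsilon$ higher than any other move.
\item Under honest play from the root, $S$ expects $\lambda_S+p(\theta)$ and $B$ expects $\lambda_B+x-p(\theta)$.
\end{itemize}
\end{definition}

The honest profile is then the only subgame perfect equilibrium. From now on we take $\varepsilon=1\le x$ and simply say that the contract \emph{enforces} $p$. The mover at a node is called $P$ and the opponent $Q$. We first show that it is enough to design for an arbiter who never errs.

\begin{lemma}\label{lem:noise}
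Suppose a contract with pot $R$ enforces $p$ when $\gamma=0$, and each trial pays some stake $s\le\Delta$ to whichever party wins it and nothing to the other. Then for any $\gamma<\frac12$ the same tree, with other payouts, enforces $p$ with pot $R+2\gamma\Delta/\beta$. Full rebates are preserved.
\end{lemma}
\begin{proof}
Let $\kappa=\gamma/\beta$. Add $\kappa\Delta$ to both wagers and to both parts of every payout. In a trial with stake $s$, move a further $\kappa s$ from the loser to the winner. Payouts remain nonnegative. The party in the right expects
\[
\kappa\Delta+(1-\gamma)(1+\kappa)s-\gamma\kappa s=\kappa\Delta+s,
\]
and the other expects $\kappa\Delta$. So all expected payouts are shifted by the same constant.
\end{proof}

For $\Delta=R$ the new pot is $R/\beta$.

\medskip\noindent
\emph{A note on ties.} Take $\gamma=0$, $r=1$, $\lambda_S=1$ and $R=x+2$, and let every objection lead to a trial for the whole pot. A false report, an objection to a true entry, and the acceptance of a false report each cost at least $1$. The only ties are between objections to false entries. The transformation in Lemma~\ref{lem:noise} gives the same guarantees for any $\gamma$ with pot $(x+2)/\beta$.

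\subsection{Full rebates}

Let $A_r(w)$ count the sequences $j_1>j_2<j_3>\cdots$ of length $r$ with values in a set of $w$ consecutive integers. Let $\bar A_r(w)$ count those with $j_1\ge j_2\le j_3\ge\cdots$.

\begin{lemma}\label{lem:count}
$A_r(w)\le(w/c_r)^r\le\bar A_r(w)\le A_r(w+1)$, and $c_r\le2$.
\end{lemma}
\begin{proof}
The region $\{t\in[0,w)^r:t_1>t_2<\cdots\}$ has volume $w^rE_r/r!=(w/c_r)^r$. It contains the cube $j+[0,1)^r$ for every strictly alternating $j\in\{0,\dots,w-1\}^r$, and it is covered by the cubes of the weakly alternating $j$. This gives the first two inequalities. For the third, add $1$ to the terms in odd positions. Finally, the region contains all points with odd coordinates in $[w/2,w)$ and even coordinates in $[0,w/2)$, so $c_r\le2$.
\end{proof}

We now fix the terms of the objection contract, for $\gamma=0$. Let
\[
w=\lceil c_rn^{1/r}\rceil+1,\qquad \lambda_S=1,\qquad R=x+w+2.
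\]
For $1\le j\le w$, settling at \emph{level} $j$ pays $x+1+j$ to $S$ and the rest to $B$. Each party then receives between $1$ and $R-1$. Every block carries a level, and a forfeit settles at the level of the standing objection. After a counter, the winner takes the pot. An objection at the last reply settles at its level if the entry is false, and otherwise gives the pot to the opponent.

To define the blocks, put $Z_0^P(j)=1$ and
\[
Z_h^P(j)=\sum_{j'}Z_{h-1}^Q(j'),
\]
where $j'$ ranges over the levels that $P$ strictly prefers to $j$. We maintain $|I|\le Z_h^P(j)$ whenever $P$ faces an objection at level $j$ and $h$ replies remain. We divide $I$ into one block for each such $j'$, starting with the level best for $P$. The block for $j'$ has at most $Z_{h-1}^Q(j')$ entries and may be empty. This preserves the invariant. At the first reply we use $j=0$, so that all levels are open to $S$. The invariant holds there because $Z_r^S(0)=A_r(w)\ge\lceil n\rceil$ by Lemma~\ref{lem:count}.

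\begin{lemma}\label{lem:rebate}
Suppose $P$ faces an objection to entry $i$. The following move is best, by a margin of at least $1$.
\begin{enumerate}
\item[(a)] If $i$ is true, counter and take the pot.
\item[(b)] If $i$ is false and $I$ is clean, forfeit.
\item[(c)] If $i$ is false and $I$ is not clean, object to the first false entry of $I$. The game then settles at the level of that entry's block.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the number $h$ of remaining replies. Consider an objection by $P$ to an entry $e$ in a block of level $j'$.
\begin{itemize}
\item If $e$ is true, $P$ receives $0$.
\item If $e$ is the first false entry of its block, the game settles at $j'$.
\item If $e$ is a later false entry, the game settles at a level worse for $P$ than $j'$.
\end{itemize}
For $h=1$ these are the rules of the last reply, and the third case cannot occur. For $h>1$ they follow from (a), (b) and (c) applied to $Q$.

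In case (a), countering gives $R$ and every other move gives at most $R-1$. In case (b), forfeiting gives at least $1$ and every other move gives $0$. In case (c), the stated objection obtains the level of the first block that is not clean. Every other move obtains a worse level or $0$.
\end{proof}

\begin{theorem}\label{thm:rebate}
For every $r\ge1$, every payment rule is enforced by a contract with $r$ replies, full rebates, and $R\le(x+c_rn^{1/r}+4)/\beta$.
\end{theorem}
\begin{proof}
Let $\gamma=0$. At the first reply, objections have the outcomes listed in the last proof, and accepting gives $S$ an amount in $[1,x+1]$. If $\hat\theta=\theta$, every objection gives him $0$, so he accepts. Otherwise he objects to the first false entry and receives at least $x+2$. In both cases the margin is at least $1$. Since $B$ receives the rest of the pot, a false report costs her at least $1$. Now apply Lemma~\ref{lem:noise} with $\Delta=R$.
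\end{proof}

\subsection{Withholding funds}

With full rebates, an objector can use only the levels on one side of the current one. If money may be withheld, the whole range is available at every step. Let $r\ge2$ and put
\[
w=\lceil(n/\beta)^{1/r}\rceil,\qquad w'=\lceil\beta w\rceil,\qquad\lambda_S=1,\qquad R=x+w+3.
\]
As before, we first describe the contract for an arbiter who never errs. When $h$ replies remain we maintain $|I|\le w^{h-1}w'$, which holds at the start. For $h\ge2$ we divide $I$ into $w$ blocks of at most $w^{h-2}w'$ entries, and block $t$ has the \emph{prize} $x+w+3-t$. For $h=1$ there are $w'$ blocks, and block $t$ has the prize $w'+3-t$. All prizes are at least $3$.

A party who forfeits receives $1$, and the objector receives the prize. After a counter, the winner receives $2$. After an objection at the last reply, the winner receives the prize. In these cases all other funds are withheld.

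\begin{lemma}\label{lem:burn}
Suppose $P$ faces an objection to entry $i$. The following move is best, by a margin of at least $1$. If $I$ is not clean, object to its first false entry; then $Q$ receives at most $1$. If $I$ is clean, forfeit when $i$ is false and counter when $i$ is true.
\end{lemma}
\begin{proof}
We again use induction on $h$. An objection by $P$ to an entry $e$ with prize $q$ has the following outcome.
\begin{enumerate}
\item[(i)] If $e$ is true, $P$ receives at most $1$, and receives $0$ if $I$ is clean.
\item[(ii)] If $e$ is the first false entry of its block, $P$ receives $q$ and $Q$ at most $1$.
\item[(iii)] If $e$ is a later false entry, $P$ receives at most $q-1$.
\end{enumerate}
For $h=1$ this follows from the rules, and for $h>1$ from the induction hypothesis.

If $I$ is not clean, objecting to its first false entry earns a prize $q\ge3$. Other objections earn at most $q-1$, and the two remaining moves earn at most $2$. If $I$ is clean, objections earn $0$ and forfeiting earns $1$, while countering earns $2$ if $i$ is true and $0$ if it is false.
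\end{proof}

\begin{theorem}\label{thm:burn}
For every $r\ge2$, every payment rule is enforced by a contract with $r$ replies and $R\le x+(1+2\gamma)\lceil(n/\beta)^{1/r}\rceil+3/\beta$.
\end{theorem}
\begin{proof}
Facts (i)--(iii) also hold at the first reply, where all prizes are at least $x+3$. Accepting gives $S$ an amount in $[1,x+1]$. So, with margin $1$, he accepts a true report and objects to the first false entry of any other. The buyer receives at least $w+2$ from a true report and at most $1$ from a false one.

Every trial has stake at most $w'+2\le\beta w+3$. Lemma~\ref{lem:noise} therefore gives the pot $x+w+3+2\gamma(\beta w+3)/\beta=x+(1+2\gamma)w+3/\beta$.
\end{proof}

In both contracts, honest play takes two moves and never invokes the arbiter. If only one party is honest, the other can object only to true entries and is countered at once. The game then ends within four moves.

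\section{Lower bounds}

Fix any contract with $r$ replies that enforces the all-or-nothing rule. We may assume the root is a move, by adding one with a single option if necessary. For a node $v$, let $U_v(\theta)\in[0,R]^2$ be the expected payout under honest play from $v$, and let $U_{v,P}$ be the part that goes to $P$.

We write $[\,\cdot\,]$ for an indicator. The \emph{degree} of a function on $\{0,1\}^m$ is the degree of its multilinear polynomial. The \emph{degree of the node} $v$ is the largest degree of $[U_v\in Y]$ over all $Y\subseteq\mathbb R^2$. A leaf has degree at most $k$, since its expected payout is computed by a decision tree of depth $k$. Also, a party's expected payout at a leaf varies by at most $\beta R$ as $\theta$ varies.

\begin{lemma}\label{lem:root}
There are a child $a$ of the root, a party $P$ and a number $z$ such that $[U_{a,P}=z]$ has degree $m$.
\end{lemma}
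\begin{proof}
Let $P$ move at the root. The honest payout of $P$ takes two values; let $z$ be the larger. Exactly one child gives $P$ the amount $z$ in states where the root does, and no child does in other states. Hence $\sum_a[U_{a,P}=z]$ equals $\theta_1\cdots\theta_m$ or $1-\theta_1\cdots\theta_m$. One of its terms must have degree $m$.
\end{proof}

\begin{lemma}\label{lem:degree}
Suppose $P$ moves at $v$, and $U_{v,P}(\theta)\in[z,z+D]$ for all $\theta$. If every child of $v$ has degree at most $d$, then $v$ has degree at most $(D+1)d$.
\end{lemma}
\begin{proof}
For a child $a$ put $\ell_a=\lfloor U_{a,P}-z\rfloor$, and let $N_j=\sum_a[\ell_a=j]$. We claim that
\begin{equation}\label{eq:identity}
[U_v\in Y]=\sum_{j=0}^{\lfloor D\rfloor}\Big(\sum_a[U_a\in Y,\ \ell_a=j]\Big)\prod_{j'=j+1}^{\lfloor D\rfloor}(1-N_{j'}).
\end{equation}
Fix $\theta$, let $a^*$ be the honest child, and let $j^*=\ell_{a^*}\in\{0,\dots,\lfloor D\rfloor\}$. By strong security every other child has $\ell_a<j^*$. So $N_{j^*}=1$, and $N_j=0$ for $j>j^*$. The terms with $j>j^*$ vanish because their first factor does. The terms with $j<j^*$ contain the factor $1-N_{j^*}=0$. The remaining term is $[U_{a^*}\in Y]$, which proves \eqref{eq:identity}. Each term is a product of at most $D+1$ factors of degree at most $d$.
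\end{proof}

The number of children does not appear in this bound, so long messages do not help.

\begin{theorem}\label{thm:lb}
Every contract with $r\ge1$ replies that enforces the all-or-nothing rule satisfies $n\le(\beta R+1)(R+1)^{r-1}$. In particular, $R\ge(n/\beta)^{1/r}-1/\beta$.
\end{theorem}
\begin{proof}
If all children of $v$ are leaves, the mover's payout is a maximum of functions that each vary by at most $\beta R$. So Lemma~\ref{lem:degree} applies with $D=\beta R$. At every other move it applies with $D=R$. By induction, a node of height at most $r$ has degree at most $k(\beta R+1)(R+1)^{r-1}$. Lemma~\ref{lem:root} gives the first claim, and hence $n/\beta\le(R+1/\beta)^r$.
\end{proof}

\begin{theorem}\label{thm:lbrebate}
Every contract with $r\ge1$ replies and full rebates that enforces the all-or-nothing rule satisfies $R\ge(n^{1/r}-1)/\beta$ and $R\ge c_rn^{1/r}-2$.
\end{theorem}
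\begin{proof}
Write $V_v=U_{v,S}$. This is the maximum over the children when $S$ moves, and the minimum when $B$ moves. Both operations preserve the property of varying by at most $\beta R$. So Lemma~\ref{lem:degree} applies everywhere with $D=\beta R$, and $n\le(\beta R+1)^r$.

For the second bound, merge consecutive moves by the same party into one. This preserves strong security, so we may assume that the parties alternate. For $j\in\{0,\dots,\lfloor R\rfloor\}$, let $W_0^S(j)=W_0^B(j)=1$ and
\[
W_h^S(j)=\sum_{j'\ge j}W_{h-1}^B(j'),\qquad W_h^B(j)=\sum_{j'\le j}W_{h-1}^S(j'),
\]
with $j'$ in the same range. We claim that $[V_v=z]$ has degree at most $kW_h^P(\lfloor z\rfloor)$ for all $z\in[0,R]$, whenever $v$ is a leaf or a move of $P$ of height at most $h$.

This holds for leaves because $W_h^P\ge1$. Suppose $S$ moves at $v$, and let $N_j=\sum_a[\lfloor V_a\rfloor=j]$. The argument for \eqref{eq:identity} gives
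\[
[V_v=z]=\Big(\sum_a[V_a=z]\Big)\prod_{j'>\lfloor z\rfloor}(1-N_{j'}).
\]
Each $N_{j'}$ is a finite sum of indicators $[V_a=z']$ with $\lfloor z'\rfloor=j'$. By induction, the degree is at most $\sum_{j'\ge\lfloor z\rfloor}kW_{h-1}^B(j')$, as claimed. If $B$ moves, the honest child is the only one with the smallest $\lfloor V_a\rfloor$, and the same identity holds with the product over $j'<\lfloor z\rfloor$.

The number $W_r^P(j)$ counts weakly alternating sequences of length $r$ with a condition on the first term. Up to reversing the order of the values, these are among the sequences counted by $\bar A_r(\lfloor R\rfloor+1)$. Lemmas~\ref{lem:root} and~\ref{lem:count} now give
\[
n\le\bar A_r(\lfloor R\rfloor+1)\le A_r(\lfloor R\rfloor+2)\le\big((R+2)/c_r\big)^r.\qedhere
\]
\end{proof}

\section{Coin tosses}\label{sec:coins}

A \emph{randomized contract} may also contain public chance nodes, and may question the arbiter at any point. Verdicts are public and their errors are independent. Each question is charged the depth of a decision tree that answers it, and the charges on any path total at most $k$. Only the parties' moves count towards $r$. Strong security is defined as before.

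\subsection{Sampling the interval}

A party who skips a false entry can lose almost the whole prize, although a loss of $1$ would do. It is therefore enough to catch the skip with small probability.

\begin{theorem}\label{thm:coins}
Let $k\ge2$, $r\ge1$ and $w=\lceil(m/\lfloor k/2\rfloor)^{1/(2r)}\rceil$. Every payment rule is enforced by a randomized contract with $r$ replies, at most one question to the arbiter, and $R\le(x+2w+2)/\beta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:noise}, whose proof is unaffected by chance nodes, we may take $\gamma=0$ and $R=x+2w+2$. We modify the withholding contract. Entries now have at most $\lfloor k/2\rfloor$ clauses. When $h$ replies remain we have $|I|\le w^{2h}$. Divide $I$ into $w$ blocks, and each block into $w$ parts of at most $w^{2h-2}$ entries. Block $t$ has the prize $x+2w+2-t$.

After an objection to $e$, the contract picks one of the $w$ parts of its block uniformly at random. The new interval consists of the entries of that part that precede $e$. At the last reply this interval has at most one entry, and the arbiter is asked whether $e$ is false and the interval is clean. This inspects at most $k$ clauses.

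We repeat the induction of Lemma~\ref{lem:burn}. Facts (i) and (ii) hold for every outcome of the coin. In case (iii), the new interval contains a false entry with probability at least $1/w$, and then $P$ receives at most $1$. Otherwise $P$ receives $q$. Since $q\ge w+1$, the expectation is at most $q-(q-1)/w\le q-1$. All prizes are at least $x+3$, so the report and the first reply are analyzed as in Theorem~\ref{thm:burn}.
\end{proof}

\subsection{Small pots}

Let $\theta^A$ be the state $\theta$ with the clauses in $A$ flipped. A random set $A$ is \emph{$\rho$-spread} if it contains each clause with probability at most $\rho$. A node $v$ is \emph{$t$-stable} if
\[
\mathbb E\,\|U_v(\theta^A)-U_v(\theta)\|_\infty\le t\rho
\]
for all $\theta$, all $\rho$ and all $\rho$-spread $A$.

\begin{lemma}\label{lem:stable}
In a strongly secure randomized contract, suppose $P$ moves at $v$ and all children of $v$ are $t$-stable. Then $v$ is $Kt$-stable, where $K=1+48R\cdot16^R$.
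\end{lemma}
\begin{proof}
Let $g(\theta)$ be the honest child, and write $u=U_{v,P}$ and $u_a=U_{a,P}$. Fix $\theta$ and a $\rho$-spread $A$, and let $\alpha=\Pr[g(\theta^A)\ne g(\theta)]$. The expected change in $U_v$ is at most $t\rho+R\alpha$. So it suffices to show that $\alpha\le48\cdot16^Rt\rho$.

Suppose not. Put $\rho_j=4^j\rho/\alpha$ and $J=\lfloor2R\rfloor+1$. Then $t\rho_j\le\frac1{12}$ for $0\le j\le J$. By Markov's inequality, for each such $j$, each child $a$, each state $\eta$ and each $\rho_j$-spread set $C$,
\begin{equation}\label{eq:markov}
\Pr\big[\,|u_a(\eta^C)-u_a(\eta)|\ge\tfrac12\,\big]\le\tfrac16 .
\end{equation}
For $1\le j\le J$ we construct a $\rho_j$-spread set $C_j$ that always satisfies $u(\theta^{C_j})\ge u(\theta)+j/2$. This is a contradiction, since $J/2>R$.

Condition $A$ on $g(\theta^A)\ne g(\theta)$. The result is $\rho_0$-spread. Condition further on $u_{g(\theta)}$ changing by less than $\frac12$, and call the result $C_1$. It is $\rho_1$-spread by \eqref{eq:markov}. Strong security gives
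\[
u(\theta^{C_1})\ge u_{g(\theta)}(\theta^{C_1})+1\ge u(\theta)+\tfrac12 .
\]

Given $C_j$, take independent copies $C,C'$ and put $a=g(\theta^C)$ and $a'=g(\theta^{C'})$. Consider the three events
\[
a=a',\qquad u_a(\theta^{C\cup C'})\le u_a(\theta^C)-\tfrac12,\qquad u_{a'}(\theta^{C\cup C'})\le u_{a'}(\theta^{C'})-\tfrac12 .
\]
Fix $C$, and with it $a$. The first event implies $u_a(\theta^{C'})\ge u(\theta)+\frac12\ge u_a(\theta)+\frac12$, so it has probability at most $\frac16$ by \eqref{eq:markov}. So does the second, by \eqref{eq:markov} applied to the state $\theta^C$ and the set $C'\setminus C$. The third is symmetric to the second.

Let $C_{j+1}$ be $C\cup C'$ conditioned on none of the three events. It is $4\rho_j$-spread. At least one of $a,a'$ is not the honest child in the state $\theta^{C_{j+1}}$. Hence $u(\theta^{C_{j+1}})\ge u(\theta)+\frac j2-\frac12+1$, as required.
\end{proof}

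\begin{theorem}\label{thm:log}
Every randomized contract with $r$ replies that enforces the all-or-nothing rule satisfies $11(r+2)R\ge\log_2n$.
\end{theorem}
\begin{proof}
We show by induction that a node is $cRK^h$-stable if every path from it has at most $h$ moves and charges at most $c$. Fixed payouts are $0$-stable. Chance nodes preserve stability by convexity, and moves are covered by Lemma~\ref{lem:stable}. For a question with charge $c'$, flipping a $\rho$-spread set changes the true answer with probability at most $c'\rho$. The question therefore adds at most $c'R$ to the stability constant $(c-c')RK^h$ of its children.

Thus the root is $kRK^{r+1}$-stable. Take $\theta=(1,\dots,1)$ and flip one uniformly random clause. The payout changes by $x$, so $x\le kRK^{r+1}/m$. Since $1\le x\le R\le K\le2^{11R}$, we obtain $n\le2^{11R(r+2)}$.
\end{proof}

Together with Theorem~\ref{thm:rebate}, this shows that for any fixed pot $R\ge(x+8)/\beta$, the least number of replies is $\Theta(\log n)$, with or without coins.

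\subsection{Short messages}

For the all-or-nothing rule, our contracts need only $O(\log m)$ bits per move. The buyer can report just the first failed clause, or that there is none, and an entry is false if $\theta$ contradicts that claim on its clauses. Exactly one report has no false entry, and it determines the payment, which is all the proofs use. With messages this short, a fixed number of replies forces a polynomial pot even with coins.

\begin{theorem}\label{thm:short}
Suppose a randomized contract with $r$ replies enforces the all-or-nothing rule, and every move has at most $2^b$ options, where $b\ge1$. Then $\sqrt m\le C_r\,k\,(bR^4)^{r+1}$, where $C_r$ depends only on $r$.
\end{theorem}
\begin{proof}
Let $\eta=1/(10r+10)$. We show the following for some $M=O_r(bR^4)$. If every path from $v$ has at most $h$ moves and charges at most $c$, then $U_v$ is approximated within $h\eta$, at every state, by a pair $\tilde U_v$ of polynomials of degree at most $cM^h$.

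Fixed payouts are constants, and at a chance node we average. For a question with charge $c'$, the probability of each verdict is a polynomial of degree at most $c'$. We average with these weights, which adds $c'$ to the degree and nothing to the error.

Now let $P$ move at $v$, and put $s_a=\tilde U_{a,P}$. Each $s_a$ has error at most $\frac1{10}$. Let $D=R+2$ and
\[
\varphi(s)=\Pr\Big[\mathrm{Bin}\big(N,\tfrac{D+s}{2D}\big)\ge N\,\tfrac{D-1/8}{2D}\Big].
\]
This is a polynomial of degree at most $N$ that maps $[-D,D]$ into $[0,1]$. By Hoeffding's inequality, some $N=O(R^2\log(1/\delta))$ gives $\varphi\le\delta$ on $[-D,-\frac14]$ and $\varphi\ge1-\delta$ on $[0,D]$. Let $\ell$ range over the $T=O(R)$ multiples of $\frac14$ in $[-1,R+1]$. Define
\[
y_{a,\ell}=\varphi(s_a-\ell),\qquad
G_a=\sum_\ell y_{a,\ell}\prod_{\ell'>\ell}\Big(1-\sum_{a'}y_{a',\ell'}\Big),\qquad
\tilde U_v=\sum_aG_a\tilde U_a .
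\]

Fix a state with honest child $a^*$, and let $\ell^*$ be the largest $\ell\le s_{a^*}$. Every other child has $s_a\le s_{a^*}-\frac45\le\ell^*-\frac14$. Replace $y_{a^*,\ell^*}$ by $1$, and replace $y_{a,\ell}$ by $0$ for $a\ne a^*$ and $\ell\ge\ell^*$. Each value changes by at most $\delta$. After this change, $G_a=0$ for $a\ne a^*$, and the sum defining $G_{a^*}$ telescopes to $1$.

As a function of the $y$'s, each $G_a$ is a signed sum of at most $T(2^b+1)^T$ monomials of degree at most $T$. Hence
\[
\|\tilde U_v-\tilde U_{a^*}\|_\infty\le2^b(R+1)\,T^2(2^b+1)^T\delta .
\]
This is at most $\eta$ for some $\delta$ with $\log(1/\delta)=O_r(bR)$. The degree grows by a factor of at most $M=TN+1=O_r(bR^4)$, which completes the induction.

At the root, $(\tilde U_{v,S}-\lambda_S)/x$ approximates $\theta_1\cdots\theta_m$ within $\frac1{10}$ and has degree at most $kM^{r+1}$. Nisan and Szegedy \cite{NS94} proved that any polynomial within $\frac13$ of this function on all of $\{0,1\}^m$ has degree $\Omega(\sqrt m)$.
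\end{proof}

\section{Conclusion}

One short arbitration can strongly secure any number of clauses, but the parties pay for it in wagers or in the worst-case length of a dispute. For contracts without coins, the objection contract has the optimal exponent. When the arbiter never errs it also has the optimal leading constant, both with and without full rebates.

\paragraph{Future work} With coins and short messages, and for fixed $k\ge2$, our bounds place the best exponent between $1/(8r+8)$ and $1/(2r)$. With coins and long messages, we have not ruled out a logarithmic pot with a fixed number of replies.

\end{document}
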